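# Revisiting and Generalizing the Cooper–Spencer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotor-routers and quasirandom diffusion are the standard deterministic ways to imitate a random walk with indivisible chips. Their error is bounded on lattices and unbounded on regular trees, while the known estimates for general graphs grow polynomially with the mixing time or the size. We determine the worst-case error in four steps: (a) we identify both processes with the dual averaging update behind BinaryConnect; (b) we bound the error of every such update in terms of volume growth alone; (c) we deduce an error of $O(d\sqrt{\log n})$ on all lazy $d$-regular graphs with $n$ vertices, and a constant error on all lazy graphs of growth $\exp(O(r^\beta))$ with $\beta<2/3$; (d) we prove that both $d\sqrt{\log n}$ and the exponent $2/3$ are optimal.

## 1 Introduction

Diffusion is a basic tool for spreading work over a network. When the work consists of indivisible chips, every flow has to be rounded, and one wants the chips to stay close to the ideal divisible process. The best known deterministic rule is the *rotor-router*, or Propp machine, in which each vertex serves its neighbors in cyclic order. We call the difference between the actual and the ideal number of chips at a vertex the *deviation*.

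Cooper and Spencer [7] proved that on $\mathbb Z^k$, under a parity condition, the deviation is bounded independently of the time and of the initial configuration. Cooper, Doerr, Friedrich and Spencer [5] asked whether all graphs have this property, and showed that regular trees do not. Friedrich, Gairing and Sauerwald [9] introduced *quasirandom diffusion* and bounded its deviation by $O(1)$ on tori and $O(\log^{3/2}n)$ on hypercubes, leaving other networks open. Akbari and Berenbrink [1] transferred these bounds to the lazy rotor-router. All of these proofs use detailed knowledge of the walk on the graph at hand.

Much less is known for a general $d$-regular graph with $n$ vertices and spectral gap $\mu$. The deviation is $O(d\log n/\mu)$ [15] and $O(d\,t_{\rm mix})$ [17]; see also [10]. The strongest general estimate we know is due to Berenbrink et al. [3]: once the ideal process has balanced, the loads of the lazy rotor-router differ by $O(d\min\{\sqrt{\log n/\mu},\sqrt n\})$. Two questions have thus remained. Does slow mixing really cause large deviation? And where, between lattices and trees, does the Cooper–Spencer theorem stop?

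We answer both. The rounding rules have counterparts in neural network quantization. Dockhorn et al. [8] classify quantized gradient methods by where the gradient is evaluated and which variable is updated. They then analyze BinaryConnect as dual averaging, for arbitrary monotone quantizers at once, by telescoping Bregman divergences. We carry their classification over to flows on a graph. Our contributions are as follows:

- In Sections 2 and 3, we show that the known rounding rules match the cases of this classification. The rotor-router and quasirandom diffusion are both dual averaging schemes.
- In Section 4, we bound the total response of such a scheme to its rounding errors. We combine a Bregman telescoping identity with an estimate for complex step sizes.
- In Section 5, we prove a deviation bound that depends only on volume growth. It removes the spectral gap from the general bounds and extends the Cooper–Spencer theorem to growth $\exp(O(r^\beta))$ for every $\beta<2/3$.
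- In Section 6, we give matching lower bounds for both processes.

## 2 Background

Let $G$ be a connected, locally finite, undirected graph with at least two vertices. It may be infinite and may have loops and parallel edges. A non-loop edge gives two opposite *ports* $a,\bar a$, and a loop gives one port. Port $a$ leads from $a^-$ to $a^+$, and $D(v)$ is the number of ports leaving $v$. The random walk $(X_t)$ picks a uniform port, so its transition operator is
$$Mf(v)=\frac1{D(v)}\sum_{a^-=v}f(a^+).$$
It is reversible with respect to $D$. We call $G$ *lazy* if at least half of the ports at each vertex are loops. A *lazy $d$-regular graph* is a simple $d$-regular graph with $d$ loops added at each vertex.

Brackets $\langle\cdot,\cdot\rangle$ denote unweighted sums. For functions on vertices we set $\|f\|_p^p=\sum_vD(v)|f(v)|^p$, so that $M$ is a contraction. Norms of functions on ports or edges are unweighted.

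Fix a vertex $o$ and put $g_s=M^s\mathbf 1_o$. From an initial configuration $x_0$ of chips, the ideal number at $o$ after $T$ rounds is $\xi_T(o)=\langle x_0,g_T\rangle$. We want to bound $|x_T(o)-\xi_T(o)|$, where $x_T$ is the actual configuration.

Orient the non-loop edges. For $e=(u,v)$ let $\partial f(e)=f(u)-f(v)$. For a flow $w$ let $Bw$ be the net outflow at each vertex, so that $\langle Bw,f\rangle=\langle w,\partial f\rangle$. If $w_t$ is the cumulative flow of chips before time $t$, then $x_t=x_0-Bw_t$. Consider the loss
$$\ell(w)=\frac12\sum_v\frac{(x_0-Bw)(v)^2}{D(v)},\qquad \nabla\ell(w)=-\partial\Big(\frac{x_0-Bw}{D}\Big).$$
The second formula is local, and we take it as the definition when there are infinitely many chips. Ideal diffusion is gradient descent on $\ell$ with unit step.

As in [8], a star marks the continuous variable. Each of the next three rules starts from $w_0^*=0$ and sets $w_t=\mathsf P(w_t^*)$, where $\mathsf P(y)=\lfloor y+1/2\rfloor$ acts on each edge.

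**Memoryless rounding.** Rounding the flow of each round separately [15] gives
$$w^*_{t+1}=w_t-\nabla\ell(w_t).$$
This is the ProxQuant case of [8]. It can stall: on a lazy $d$-regular graph, the configuration $x_0(v)=(d-1)\operatorname{dist}(o,v)$ never moves.

**Flow imitation.** Following a separately computed ideal process [2] gives
$$w^*_{t+1}=w^*_t-\nabla\ell(w^*_t).$$
This is post-training quantization. Its deviation is $O(d)$, but the vertices must exchange real numbers as well as chips.

**Quasirandom diffusion.** Keeping the accumulated rounding error on each edge as small as possible [9] gives
$$w^*_{t+1}=w^*_t-\nabla\ell(w_t).\tag{1}$$
This is exactly BinaryConnect. As in [9], loads may become negative under this rule.

**Rotor-router.** Each vertex sends all its chips, one at a time, through its ports in a fixed cyclic order, resuming where it stopped. Let $U_t(v)=\sum_{s<t}x_s(v)$. If $a$ is the $i$-th port served at $v$, then the number of chips sent through $a$ before time $t$ is
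$$n_t(a)=\Big\lfloor \frac{U_t(v)}{D(v)}+\theta_a\Big\rfloor,\qquad \theta_a=1-\frac i{D(v)}.\tag{2}$$
Only chips are exchanged, and loads stay nonnegative.

## 3 Which Rounding Rules Track the Walk?

The useful feature of (1) is that the gradient is evaluated at the discrete flow but added to the continuous one. The particular quantizer matters little.

**Definition 3.1.** A *dual averaging (DA) scheme of resolution $\Lambda$* is a pair of sequences satisfying (1), with $w_0=w_0^*=0$ and $\|w_t-w_t^*\|_\infty\le\Lambda$ for all $t$.

This is the bounded-error property of [9], written in terms of cumulative flows. Quasirandom diffusion has $\Lambda=1/2$.

**Example 3.2.** For the rotor-router and an edge $e=(u,v)$ with ports $a,\bar a$, put
$$w_t^*(e)=\frac{U_t(u)}{D(u)}-\frac{U_t(v)}{D(v)},\qquad \sigma_t=\frac12\Big(\frac{U_t(u)}{D(u)}+\frac{U_t(v)}{D(v)}\Big).$$
Then (1) holds. By (2), the net flow $w_t(e)=n_t(a)-n_t(\bar a)$ is the value at $y=w_t^*(e)$ of
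$$y\mapsto\lfloor\sigma_t+y/2+\theta_a\rfloor-\lfloor\sigma_t-y/2+\theta_{\bar a}\rfloor .$$
This map is monotone and differs from the identity by less than $2$. So the rotor-router has the form of ProxConnect [8], with a monotone quantizer that changes over time. In particular it is a DA scheme with $\Lambda=2$. Its bounded-error property was first noted in [1].

**Proposition 3.3.** *For a DA scheme, let $\varepsilon_t=w_t-w_t^*$. Then*
$$x_T(o)-\xi_T(o)=-\sum_{t=0}^{T-1}\langle\varepsilon_{t+1}-\varepsilon_t,\partial g_{T-1-t}\rangle,\tag{3}$$
*and consequently*
$$|x_T(o)-\xi_T(o)|\le\Lambda D(o)+\Lambda\sum_{s\ge0}\|\partial(I-M)M^s\mathbf 1_o\|_1.\tag{4}$$

All proofs are in Appendix A.

The summation by parts behind (4) is standard in this area [3, 7, 9]. It shows that a rounding error reaches $o$ only after one difference in space and one in time. Our task is to gain from both differences on an arbitrary graph.

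## 4 The Response to Rounding Errors

For a function $f$ on vertices, define a function on ports by
$$Jf(a)=f(a^+)-Mf(a^-).$$
It sums to zero over the ports leaving any vertex, and $\|Jf\|_1\le2\|f\|_1$. All functions $f$ in this section have finite support.

### 4.1 Space: Bregman Divergences Telescope

We express the decrease of a regularizer as a sum of Bregman divergences; a similar sum appears in [8]. We use the regularizer $|y|^p$ with $p$ close to $1$.

**Lemma 4.1.** *For $1<p\le2$ and real $f$,*
$$\sum_{s\ge0}\|JM^sf\|_p^2\le\frac4{p-1}\|f\|_p^2 .$$

This is a form of the martingale cotype inequality [14]. For $p=2$, Sauerwald and Sun [16] use a similar telescoping to study randomized rounding.

### 4.2 Time: Complex Step Sizes

In (1), a rounding error enters through the gradient. Its effect $(I-M)M^s$ is therefore, up to the factor $-(s+1)$, the derivative of $(I-\eta(I-M))^{s+1}$ with respect to the step size $\eta$, taken at $\eta=1$. We bound this derivative by showing that nearby complex step sizes are stable.

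**Lemma 4.2.** *Let $A$ be a finite-range Markov operator, reversible with respect to $D$. Suppose $A(v,v)\ge\gamma$ for all $v$, where $0<\gamma\le1/2$. Then for $s\ge0$ and $1<p\le2$,*
$$\|(I-A)A^sf\|_p\le\frac{\|f\|_p}{\gamma\sqrt{p-1}\,(s+1)},\qquad \|(I-A)A^sf\|_1\le\frac{2\|f\|_1}{\gamma\sqrt{s+1}}.$$

The first bound is a discrete-time counterpart of the analyticity theorem of Liskevich and Perelmuter [12]. Reducing such estimates to a two-point space is a known method [11]. Bounds of the second type are classical and underlie [3].

### 4.3 Choosing the Regularizer at Each Scale

Define
$$\operatorname{vol}_o(r)=\sum_{\operatorname{dist}(o,v)\le r}D(v),\qquad \psi(r)=1+\ln\operatorname{vol}_o(r),$$
$$\Gamma(o)=\sum_{r\in\{1,2,4,\dots\}}\frac{\min\{r,\psi(r)\}^{3/2}}{r}\in[1,\infty].$$
On a ball of radius $r$, the norm with $p=1+1/\psi(r)$ controls the $1$-norm up to a constant. We apply both lemmas with this $p$ over the times at which the walk explores that ball.

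**Theorem 4.3.** *Let $\kappa\in\{1,2\}$ and $0<\gamma\le1/2$. If $M^\kappa(v,v)\ge\gamma$ for all $v$, then*
$$\sum_{s\ge0}\|J(I-M^\kappa)M^s\mathbf 1_o\|_1\le514\,\gamma^{-1}D(o)\,\Gamma(o).$$

## 5 A Cooper–Spencer Theorem for General Graphs

Combining Sections 3 and 4 gives our main result. We have not optimized the constants.

**Theorem 5.1.** *On a lazy graph, every DA scheme of resolution $\Lambda$ satisfies, for every initial configuration, time $T$ and vertex $o$,*
$$|x_T(o)-\xi_T(o)|\le515\,\Lambda D(o)\,\Gamma(o).$$

For the rotor-router, laziness can be weakened, or replaced by the parity condition of [7].

**Theorem 5.2.** *For all rotor orders and initial rotor positions, the rotor-router satisfies*
$$|x_T(o)-\xi_T(o)|\le516\,\gamma^{-1}D(o)\,\Gamma(o)$$
*in each of the following cases:*

1. *At every vertex, at least a fraction $\gamma\in(0,1/2]$ of the ports are loops.*
2. *$G$ is bipartite, $D(v)\le1/\gamma$ for all $v$ with $\gamma\in(0,1/2]$, and all chips start on one side.*

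Some condition of this kind is needed, since on odd cycles without loops the deviation can be linear in $n$ [3].

**Corollary 5.3.** *On a finite lazy graph with $m$ ports, the rotor-router and quasirandom diffusion have deviation $O(D(o)\sqrt{\log m})$ at all times. On a lazy $d$-regular graph this is $O(d\sqrt{\log n})$. There, both processes reduce an initial discrepancy (maximum minus minimum load) of $K$ to $O(d\sqrt{\log n})$ within $O(\log(Kn)/\mu)$ rounds.*

**Corollary 5.4.** *Suppose $\operatorname{vol}_v(r)\le\exp(Cr^\beta)$ for all $v$ and $r\ge1$, with $\beta<2/3$. In the settings of Theorems 5.1 and 5.2, the deviation is bounded by a constant depending only on $C$, $\beta$, and $\Lambda$ or $\gamma$.*

For example, the Cooper–Spencer theorem holds on every connected subgraph of $\mathbb Z^k$, including every percolation cluster, with a constant depending only on $k$. Its lazy version holds on every Cayley graph of a finitely generated nilpotent group.

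**Deterministic vs. randomized rounding.** Randomized rounding on edges reaches discrepancy $O(\sqrt{d\log n})$ with high probability [16]. For bounded degree, Corollary 5.3 gives the same guarantee with no randomness and no communication other than the chips.

**Relation to existing bounds.** Table 1 summarizes the comparison. The bounds for tori and hypercubes, which previously needed separate calculations, are now special cases of one theorem.

*Table 1: Bounds for the lazy rotor-router. The bound from [3] concerns discrepancy after balancing; all others concern deviation at all times.*

| Graphs | Earlier bound | This paper |
|---|---|---|
| Tori of fixed dimension | $O(1)$ [1, 9] | $O(1)$ |
| Hypercube | $O(\log^{3/2}n)$ [1, 9] | $O(\log^{3/2}n)$ |
| Growth $\exp(O(r^\beta))$, $\beta<2/3$ | general bounds only | $O(1)$ |
| All $d$-regular graphs | $O(d\min\{\sqrt{\log n/\mu},\sqrt n\})$ [3] | $O(d\sqrt{\log n})$ |

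## 6 Hard Instances

For $\beta\in[2/3,1]$, let $\mathbb T_\beta$ be the spherically symmetric tree with root $o$ and level sizes
$$N_0=1,\qquad N_k=3\cdot2^{\lfloor k^\beta\rfloor-1}\quad(k\ge1).$$
Its degrees are at most $3$. We add loops so that $D\equiv6$, which makes it lazy. Since $k\mapsto k^\beta$ is subadditive, all its balls of radius $r$ have volume $\exp(O(r^\beta))$.

**Theorem 6.1.** *There is $c>0$ with the following property. For all large $T$, both for quasirandom diffusion and for the rotor-router with suitable initial rotor positions, some finite initial configuration on $\mathbb T_\beta$ gives*
$$x_T(o)-\xi_T(o)\ge c\sum_{1\le k\le T^{1/(2-\beta)}}k^{3\beta/2-2}.$$

At $\beta=2/3$ the right side has order $\log T$. So Corollary 5.4 fails already at the exponent $2/3$. At $\beta=1$ we obtain order $\sqrt T$, as found in [5] for the non-lazy rotor-router. Our method of prescribing chip counts modulo $D$ comes from [5, 6].

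**Corollary 6.2.** *For all large $n$ and every multiple $d$ of $3$ with $3\le d\le\sqrt n$, there is a lazy $d$-regular graph with at most $n$ vertices on which both processes have worst-case deviation $\Omega(d\sqrt{\log n})$.*

## 7 Conclusion

Deterministic diffusion can be read as BinaryConnect on cumulative flows. We bounded its deviation in terms of volume growth alone. The worst case over lazy $d$-regular graphs is $\Theta(d\sqrt{\log n})$ in the range of Corollary 6.2. The growth exponent at which constant deviation can first fail is $2/3$. Our lower bounds concern deviation during the process, so the discrepancy left after balancing may be smaller. Directed graphs also remain open, since Lemma 4.2 uses reversibility.

## A Proofs

We use two published inequalities. The first is Bonami's two-point inequality [4]: for real $y,z$ and $1<p\le2$,
$$\Big(\Big|\frac{y+z}2\Big|^2+(p-1)\Big|\frac{y-z}2\Big|^2\Big)^{p/2}\le\frac{|y|^p+|z|^p}2.\tag{5}$$
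It extends to complex $y,z$. Indeed, the expression in the outer parentheses equals $\frac p4(|y|^2+|z|^2)+\frac{2-p}2\operatorname{Re}(y\bar z)$, which does not decrease when $y,z$ are replaced by their moduli.

The second is the Carne–Varopoulos bound for reversible chains [13, Chapter 13]: for $t\ge1$,
$$M^t(o,v)\le2\sqrt{D(v)/D(o)}\,\exp\big(-\operatorname{dist}(o,v)^2/(2t)\big).\tag{6}$$

### A.1 Proofs for Section 3

**Proof of Proposition 3.3.** By (1),
$$w_{t+1}-w_t=\partial(x_t/D)+\varepsilon_{t+1}-\varepsilon_t.$$
For finitely supported $f$ we have $\langle\partial(x_t/D),\partial f\rangle=\langle x_t,f-Mf\rangle$. Hence
$$\langle x_{t+1},f\rangle=\langle x_t,Mf\rangle-\langle\varepsilon_{t+1}-\varepsilon_t,\partial f\rangle.$$
Taking $f=g_{T-1-t}$ and summing over $t$ gives (3). Since $\varepsilon_0=0$, the right side of (3) equals
$$-\langle\varepsilon_T,\partial g_0\rangle+\sum_{t=1}^{T-1}\langle\varepsilon_t,\partial(g_{T-1-t}-g_{T-t})\rangle.$$
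Together with $\|\partial g_0\|_1\le D(o)$, this gives (4). ∎

The rotor-router satisfies a version of (3) on ports. Put $\zeta_t(a)=n_t(a)-U_t(a^-)/D(a^-)$. Then $|\zeta_t(a)|<1$, and $\zeta_t$ sums to zero over the ports leaving each vertex. Therefore
$$\langle x_{t+1},f\rangle=\sum_a(n_{t+1}-n_t)(a)f(a^+)=\langle x_t,Mf\rangle+\langle\zeta_{t+1}-\zeta_t,Jf\rangle.$$
Summing as before,
$$x_T(o)-\xi_T(o)=\sum_{t=0}^{T-1}\langle\zeta_{t+1}-\zeta_t,Jg_{T-1-t}\rangle.\tag{7}$$

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Let $\varphi(y)=|y|^p$, with Bregman divergence $\Delta(y,z)=\varphi(y)-\varphi(z)-\varphi'(z)(y-z)$. The function $Jf$ sums to zero at each vertex, and exactly $D(v)$ ports enter $v$. So
$$\sum_a\Delta\big(f(a^+),Mf(a^-)\big)=\|f\|_p^p-\|Mf\|_p^p.\tag{8}$$

Let $m_a=\max\{|f(a^+)|,|Mf(a^-)|\}$, and discard the ports with $m_a=0$. The derivative $\varphi'$ is locally absolutely continuous, and $\varphi''(y)\ge(p-1)m_a^{p-2}$ for $0<|y|\le m_a$. Hence the term of $a$ in (8) is at least $\frac{p-1}2m_a^{p-2}Jf(a)^2$.

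Also $\sum_am_a^p\le2\|f\|_p^p$. By Hölder's inequality,
$$\|Jf\|_p^2\le\Big(\sum_am_a^{p-2}Jf(a)^2\Big)\Big(\sum_am_a^p\Big)^{(2-p)/p}\le\frac4{p-1}\big(\|f\|_p^p-\|Mf\|_p^p\big)\|f\|_p^{2-p}.$$
Apply this to $M^sf$, use $\|M^sf\|_p\le\|f\|_p$ in the last factor, and sum over $s$. ∎

**Proof of Lemma 4.2.** Write $A=\gamma I+(1-\gamma)W$, where $W$ is Markov and reversible with respect to $D$. For $\omega\in\mathbb C$ define
$$R_\omega=\tfrac{1+\omega}2I+\tfrac{1-\omega}2W,\qquad A_\omega=(1-2\gamma)W+2\gamma R_\omega=A+\tfrac{\gamma\omega}{1-\gamma}(I-A).$$
The vector $A_\omega^{s+1}f$ is a polynomial in $\omega$ with linear coefficient $\frac{(s+1)\gamma}{1-\gamma}(I-A)A^sf$. Cauchy's estimate gives, in any norm and for any $\rho>0$,
$$\|(I-A)A^sf\|\le\frac1{\gamma\rho(s+1)}\max_{|\omega|=\rho}\|A_\omega^{s+1}f\|.\tag{9}$$

For the first bound take $\rho=\sqrt{p-1}$. For a pair $u,v$ put $b=(f(u)+f(v))/2$ and $\delta=(f(u)-f(v))/2$, so that $R_\omega f(u)=\sum_vW(u,v)(b+\omega\delta)$. Exchanging $u$ and $v$ preserves $D(u)W(u,v)$ and $b$, and reverses the sign of $\delta$. For $|\omega|=\rho$ we obtain
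$$\begin{aligned}\|R_\omega f\|_p^p&\le\sum_{u,v}D(u)W(u,v)\,\frac{|b+\omega\delta|^p+|b-\omega\delta|^p}2\\&\le\sum_{u,v}D(u)W(u,v)\big(|b|^2+(p-1)|\delta|^2\big)^{p/2}\le\|f\|_p^p.\end{aligned}$$
The first step is Jensen's inequality with this symmetry. The second uses the concavity of $y^{p/2}$ and the parallelogram law. The third is (5). As a convex combination of two contractions, $A_\omega$ is a contraction, and (9) gives the first bound.

For the second bound take $\rho=(s+1)^{-1/2}$. In the $1$-norm, $R_\omega$ has norm at most $(|1+\omega|+|1-\omega|)/2\le\sqrt{1+\rho^2}$. The same bound holds for $A_\omega$. So $\|A_\omega^{s+1}f\|_1\le\sqrt{\mathrm e}\,\|f\|_1\le2\|f\|_1$, and (9) applies again. ∎

**Proof of Theorem 4.3.** We may assume $\Gamma(o)<\infty$. Put $h_s=(I-M^\kappa)M^s\mathbf 1_o$ and $Z=D(o)/\gamma$. Apply Lemma 4.2 to $A=M^\kappa$, using $\lfloor s/\kappa\rfloor+1\ge(s+1)/2$ and $\|\mathbf 1_o\|_p\le D(o)$. This gives
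$$\|h_s\|_1\le\frac{3Z}{\sqrt{s+1}},\qquad\|h_s\|_p\le\frac{2Z}{\sqrt{p-1}\,(s+1)}.\tag{10}$$
For $S\in\{1,2,4,\dots\}$ let $I_S=\sum_{S\le s<2S}\|Jh_s\|_1$. The first bound in (10) yields
$$I_S\le6Z\sqrt S.\tag{11}$$

Let $r$ be the least power of two with $r^2\ge64S\psi(r)$. It exists, because otherwise $\psi(r)\ge r$ for all large powers of two and $\Gamma(o)=\infty$. Clearly $r\ge8$. Write $\psi=\psi(r)$. By minimality of $r$ and monotonicity of volume,
$$64S\psi\le r^2<256S\psi.\tag{12}$$
Call a port *near* if $\operatorname{dist}(o,a^-)\le r$, and *far* otherwise.

*Near ports.* Take $p=1+1/\psi$. There are $\operatorname{vol}_o(r)$ near ports, and $\operatorname{vol}_o(r)^{1-1/p}\le\mathrm e$. We apply Hölder's inequality, then Cauchy–Schwarz and Lemma 4.1 with $f=h_S$, and finally (10). The near ports contribute at most
$$\mathrm e\sum_{S\le s<2S}\|Jh_s\|_p\le2\mathrm e\sqrt{S\psi}\,\|h_S\|_p\le\frac{11Z\psi}{\sqrt S}.$$

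*Far ports.* Both ends of a far port are at distance at least $r$ from $o$. Moreover $Jh_s(a)=h_s(a^+)-h_{s+1}(a^-)$ and $|h_s|\le g_s+g_{s+\kappa}$. By reversibility,
$$\sum_{\operatorname{dist}(o,v)\ge r}D(v)g_t(v)=D(o)\Pr\nolimits_o\big(\operatorname{dist}(o,X_t)\ge r\big).$$
Only times $t\le2S+2\le4S$ occur. So the far ports contribute at most $4SD(o)q$, where $q$ is the probability that the walk from $o$ reaches distance $r$ within $4S$ steps.

If no vertex lies at distance $r$, then $q=0$. Otherwise $\operatorname{vol}_o(r)\ge r$, and hence $S\le r^2\le\mathrm e^{2\psi}$. Summing (6) over these times and over the vertices at distance $r$, and using (12), gives
$$q\le8S\operatorname{vol}_o(r)\,\mathrm e^{-r^2/(8S)}\le8S\mathrm e^{-7\psi}.$$
The far contribution is thus at most $32D(o)S^2\mathrm e^{-7\psi}\le32\mathrm e^{-2}D(o)/\sqrt S$. Adding the two parts,
$$I_S\le16Z\psi/\sqrt S.\tag{13}$$

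*Summing over scales.* If $\psi\ge r$, then (11) and (12) give $I_S\le Z\sqrt r$. If $\psi<r$, then (13) and (12) give $I_S\le256Z\psi^{3/2}/r$. In both cases
$$I_S\le256Z\,\frac{\min\{r,\psi(r)\}^{3/2}}r.$$
By (12), each $r$ arises from at most two values of $S$. Hence $\sum_SI_S\le512Z\Gamma(o)$. The remaining term satisfies $\|Jh_0\|_1\le4D(o)\le2Z\Gamma(o)$. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** By laziness, we can assign to each non-loop port $a$ a distinct loop $a'$ at $a^-$. Then $f(a^+)-f(a^-)=Jf(a)-Jf(a')$. Summing over the non-loop ports gives $2\|\partial f\|_1\le\|Jf\|_1$. Now combine (4) with Theorem 4.3 for $\kappa=1$ and $\gamma=1/2$. ∎

**Proof of Theorem 5.2.** In the first case take $\kappa=1$. In the second take $\kappa=2$, and note that $M^2(v,v)=\sum_uM(v,u)M(u,v)\ge\gamma$.

For a fixed port $a$, the increment $\zeta_{t+1}(a)-\zeta_t(a)$ can be nonzero only for $t$ in one residue class modulo $\kappa$. In the second case this holds because $a^-$ is empty at every other time. Summing (7) by parts along this class, separately for each port, and using $|\zeta_t|<1$, we get
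$$|x_T(o)-\xi_T(o)|\le\|Jg_0\|_1+\|Jg_1\|_1+\sum_{s\ge0}\|J(g_s-g_{s+\kappa})\|_1.$$
The first two terms total at most $4D(o)\le2\gamma^{-1}D(o)\Gamma(o)$. Theorem 4.3 bounds the sum. ∎

**Proof of Corollaries 5.3 and 5.4.** With $m$ ports we have $\psi(r)\le L:=1+\ln m$. Summing over powers of two,
$$\Gamma(o)\le\sum_{r\le L}\sqrt r+\sum_{r>L}\frac{L^{3/2}}r\le6\sqrt L.$$
On a lazy $d$-regular graph, $m=2dn\le2n^2$. There the ideal loads are within $K\sqrt n\,(1-\mu)^T$ of their average, which gives the claim on discrepancy.

Under the hypothesis of Corollary 5.4, we have $D(o)\le\mathrm e^C$ and $\Gamma(o)\le\sum_{j\ge0}2^{-j}(1+C2^{j\beta})^{3/2}$. This series converges for $\beta<2/3$. ∎

### A.4 Proofs for Section 6

We work on $\mathbb T_\beta$ and write $|v|$ for the level of $v$. The matrix $M$ is symmetric, so $g_s(v)=\Pr_o(X_s=v)$. This depends only on $k=|v|$, and we denote it by $g_s(k)$. Implied constants below are absolute.

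**Lemma A.1.** *There is $k_0$ such that every $k\ge k_0$ has a time $s_k=O(k^{2-\beta})$ with*
$$N_k\big(g_{s_k}(k-1)-g_{s_k}(k)\big)=\Omega(k^{3\beta/2-2}).$$

*Proof.* Put $\delta_j=6(N_0+\dots+N_j)/N_{j+1}$ and $H(k)=\sum_{j<k}\delta_j$.

We first estimate these quantities. For $i\le j$, the ratio $N_i/N_{j+1}$ is within a factor $2$ of $2^{i^\beta-(j+1)^\beta}$. With $b=(j+1)^{\beta-1}$,
$$\beta b\,(j+1-i)\le(j+1)^\beta-i^\beta\le b\,(j+1-i).$$
The left inequality bounds $\delta_j$ by a geometric series with sum $O(1/b)$. The right one shows that $\lfloor1/b\rfloor$ of the ratios are at least $1/4$. Hence $\delta_j=\Theta((j+1)^{1-\beta})$ and $H(k)=\Theta(k^{2-\beta})$.

From level $j$, the walk moves outward with probability $N_{j+1}/(6N_j)$. If $j\ge1$, it moves inward with probability $1/6$. So $H(|X_s|)$ has drift exactly $1$, and $Y_s=H(|X_s|)-s$ is a martingale with $Y_0=0$. In particular $\mathbb E|X_t|^{2-\beta}=O(t)$. By orthogonality of increments and Jensen's inequality,
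$$\mathbb EY_s^2=O\Big(\sum_{t<s}\mathbb E(1+|X_t|)^{2-2\beta}\Big)=O\big(s^{(4-3\beta)/(2-\beta)}\big).$$
Thus there is $\sigma=\Theta(k^{2-3\beta/2})$, with $\sigma\ge1$, such that $\mathbb EY_s^2\le\sigma^2$ for all $s\le2H(k)$. For large $k$ we also have $3\sigma\le H(k)$.

Let $F(s)=\Pr(|X_s|\ge k)=\Pr(Y_s\ge H(k)-s)$. Chebyshev's inequality gives
$$F(\lfloor H(k)-2\sigma\rfloor)\le\tfrac14,\qquad F(\lceil H(k)+2\sigma\rceil)\ge\tfrac34.$$
These two times differ by at most $6\sigma$. So some $s_k$ between them has $F(s_k+1)-F(s_k)\ge1/(12\sigma)$. Finally, counting the flow of probability across the $N_k$ edges into level $k$ gives
$$F(s+1)-F(s)=\tfrac16N_k\big(g_s(k-1)-g_s(k)\big).\qquad∎$$

Fix $T$. Call the set of pairs $(v,t)$ with $0\le t<T$ and $|v|\le T-t$ the *cone*.

**Lemma A.2.** *For either process, and any fixed initial rotors, the residues of $x_t(v)$ modulo $6$ on the cone can be prescribed arbitrarily by choosing $x_0\ge0$ supported on levels at most $T$.*

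*Proof.* Let $z\ge0$ be an integer vector of finite support. Adding $6^tz$ to $x_0$ adds $6^{t-\tau}(6M)^\tau z$ to $x_\tau$ for each $\tau\le t$. This follows by induction on $\tau$. For $\tau<t$ the added load is divisible by $6$, so it shifts the arguments of $\mathsf P$, or of the floors in (2), by integers, and it is routed without rounding. In particular, residues before time $t$ do not change.

Now let $z$ be the indicator of a descendant of $v$ lying $t$ levels below it. Then $(6M)^tz$ equals $1$ at $v$ and vanishes at every other vertex of level at most $|v|$. Adding a suitable multiple of $6^tz$ therefore sets the residue at $(v,t)$.

Start from $x_0=0$ and treat the cone in order of increasing $t$, and for each $t$ in order of increasing level. No step disturbs a residue already set. ∎

**Proof of Theorem 6.1.** By Lemma A.1, there is $k_1=\Theta(T^{1/(2-\beta)})$ such that $s_k<T$ for all $k_0\le k\le k_1$. Call these levels *active*, and put
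$$t_k=T-1-s_k,\qquad \lambda_k=g_{s_k}(k-1)-g_{s_k}(k)>0.$$
Since $g_{s_k}(k-1)>0$, we have $s_k\ge k-1$. So $(v,t_k)$ lies in the cone whenever $|v|=k$.

If $|v|>T-t$, then $Jg_{T-1-t}$ vanishes on the ports leaving $v$, and $\partial g_{T-1-t}$ vanishes on the edge from $v$ to its parent. Hence only the cone contributes to (3) and (7).

*Rotor-router.* Prescribe residue $0$ throughout the cone, except at the pairs $(v,t_k)$ with $|v|=k$ active. A residue $0$ leaves both the rotor and $\zeta$ unchanged. At an exceptional pair we have two options:

- Use residue $1$, with the port to the parent served first. The contribution to (7) is $g_{s_k}(k-1)-Mg_{s_k}(v)$.
- Use residue $5$, with a loop served last. The contribution is $Mg_{s_k}(v)-g_{s_k}(k)$.

The two values sum to $\lambda_k$. We choose the larger, which is at least $\lambda_k/2$, and set the initial rotor at $v$ accordingly.

*Quasirandom diffusion.* Orient each edge from child to parent. No ties will occur in the cone, so the orientation is immaterial. Prescribe $x_t(o)\equiv0$. Prescribe $x_t(v)-x_t(\text{parent of }v)\equiv-1$ at the exceptional pairs, and $\equiv0$ elsewhere in the cone.

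Within the cone, the error $\varepsilon$ on the edge above an active vertex then changes exactly once, from $0$ to $1/6$ in round $t_k$. This contributes $\lambda_k/6$ to (3). The other edges contribute nothing.

In both cases Lemma A.2 supplies the initial configuration, and Lemma A.1 gives
$$x_T(o)-\xi_T(o)\ge\frac16\sum_{k=k_0}^{k_1}N_k\lambda_k=\Omega\Big(\sum_{k=k_0}^{k_1}k^{3\beta/2-2}\Big).$$
The exponent lies in $[-1,-1/2]$, so for large $T$ this sum is comparable to the one in the statement. ∎

**Proof of Corollary 6.2.** Let $T=\lfloor\frac12\log_2n\rfloor-1$. Cut $\mathbb T_1$ at level $T+1$ and join the leaves in a cycle, keeping three loops at each vertex. This gives a lazy $3$-regular graph with at most $3\sqrt n$ vertices. The evolution in the cone is unchanged, so Theorem 6.1 gives deviation $\Omega(\sqrt T)$ at the root.

Let $b=d/3$. Replace each vertex by $b$ copies, each edge by a complete bipartite graph, and each loop by $b$ loops at every copy. The result is a lazy $d$-regular graph with at most $n$ vertices. Give each copy of $v$ exactly $b\,x_0(v)$ chips.

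For the rotor-router, replace each port in the cyclic order by the block of its $b$ copies. For quasirandom diffusion, orient the copies of each edge like the original. By induction on $t$, every copy of a port or edge carries the same flow as the original, and every copy of $v$ holds $b\,x_t(v)$ chips. The ideal loads are also multiplied by $b$. The deviation is therefore $\Omega(b\sqrt T)=\Omega(d\sqrt{\log n})$. ∎
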